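# A Speed Limit for Monotonic Improvement with Optimal Transport Trust Regions: Sharp Bounds and a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Transport Trust Region Policy Optimization (OT-TRPO), due to Terpin et al., has two guarantees: each update has average transport cost at most $\varepsilon$, and, with exact advantages, no update decreases the return. We ask how fast any method with these two guarantees can reach an optimal policy. For every continuous transport cost, we determine the worst-case number of updates up to a factor $O(\log(1/\varepsilon))$. For the squared Euclidean cost, we find the leading constant. With effective horizon $H$ and initial optimality gap $\Delta$, the answer is $(2+o(1))\sqrt{H/(\Delta\varepsilon)}$ as $\Delta$ and $\varepsilon H/\Delta$ tend to zero. The lower bound holds on two-state problems, even for methods that know the model, and the upper bound holds in every Markov decision process. OT-TRPO itself needs $\Omega(1/\varepsilon)$ updates in the worst case, whatever the cost. Faster sequences park some probability mass on intermediate actions, where it makes later transport cheap. We use this idea in an on-policy algorithm that improves monotonically even with inexact advantages. For the squared Euclidean cost and small radii, its dependence on the radius and on the accuracy is optimal.

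## 1 Introduction

Reinforcement Learning (RL) agents for continuous control are commonly trained by Policy Optimization (PO), and many PO methods keep each new policy close to the last one. Trust Region Policy Optimization (TRPO) [2] measures closeness with the Kullback-Leibler divergence. Terpin, Lanzetti, Yardim, Dörfler, and Ramponi [1] measure it with an optimal transport discrepancy. Their algorithm, OT-TRPO, maximizes the expected advantage over all policies within average transport cost $\varepsilon$ of the current one. They solve this problem by duality and prove monotonic improvement. They leave open the convergence of the method and the best choice of transport cost [1, Section 7 and Appendix A.6].

Each OT-TRPO update is optimal for its own subproblem, but the sequence of updates need not be optimal. We therefore keep the trust region and monotonicity, and ask for the best possible sequence.

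Consider the squared Euclidean cost, which [1] uses for continuous control. Sliding all the probability mass to the optimal action takes $\varepsilon^{-1/2}$ updates, but it can pass through bad actions. Sending a little mass there directly at each update avoids them, but it takes $1/\varepsilon$ updates. There is a third option. Suppose that mass $f$ sits at each of the points $1/n,\dots,(n-1)/n$. Move mass $f$ from $0$ to $1/n$, and shift each pile by $1/n$. The net effect is to move mass $f$ from $0$ to $1$, at cost $f/n$ instead of $f$. We call the parked mass a *relay*. A relay can lower the return, so a monotone method must pay for it out of its gains. We show that this trade-off determines the worst-case complexity.

**Contributions.** We prove three groups of results.

1. For every transport cost, we characterize the worst-case number of monotone trust region updates needed to reach an optimal policy, up to a logarithmic factor. For the squared Euclidean cost, we remove this factor and find the leading constant.
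2. We show that OT-TRPO can need $\Omega(1/\varepsilon)$ updates for every cost, and we identify exactly the costs for which $o(1/\varepsilon)$ updates are possible.
3. We give an on-policy algorithm, Relay-TRPO, that reaches any fixed accuracy in $o(1/\varepsilon)$ updates for all of these costs. It needs no coverage assumption and no entropy regularization.

## 2 Related Works

Optimal transport in RL is surveyed in [7]. For finite spaces, Song et al. [3] prove global convergence of Wasserstein policy updates with a decaying Lagrange multiplier. For continuous actions, convergence of Wasserstein proximal and gradient methods is known for entropy-regularized objectives [4, 5, 6]. These results are upper bounds for particular algorithms, and they do not confine the updates to a prescribed radius. We know of no earlier lower bound for all monotone methods with optimal transport trust regions, and of no such method with an $o(1/\varepsilon)$ guarantee in general.

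Closest to our question is the work of Zeng, Doan, and Romberg [8]. They show that superlevel sets of the return are connected, by interpolating occupancy measures. We use their interpolation, which alone gives $1/\varepsilon$ updates, and shorten it with a relay. Sharon and Kuhnle [9] compare the step counts of natural gradient descent and of Fisher–Rao geodesics, a related question in a different geometry.

Several other ingredients have precedents. It is well known that a background density lowers the quadratic transport cost of a perturbation; see, e.g., [11]. Spending past gains on unprofitable actions is the principle of conservative bandits [12]. Our algorithm uses mixture updates in the manner of conservative policy iteration [10], and its outer loop is analyzed by the usual contraction argument for policy iteration [13].

## 3 Preliminaries

**Notation.** For probability measures $\mu,\nu$ and $w\in[0,1]$, we write $[\mu,\nu]_w=(1-w)\mu+w\nu$ and $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Operations on policies are applied state by state. Logarithms are natural unless a base is shown.

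**Markov Decision Process.** A Markov Decision Process (MDP) has a Polish state space $\mathcal S$, an action space $\mathcal A$, a Borel transition kernel $P$, a Borel reward $r\in[0,1]$, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. Policies are Borel kernels from $\mathcal S$ to $\mathcal A$.

We multiply all discounted sums by $1-\gamma$. Thus the return $J(\pi)$ and the value functions $V^\pi,Q^\pi$ lie in $[0,1]$, and the state-occupancy measure $\rho_\pi$ is a probability measure. A policy is optimal if it attains $J^*=\sup_\pi J(\pi)$. With $A^\pi=Q^\pi-V^\pi$, the performance difference lemma [10, Lemma 6.1] states that, for every initial distribution,

$$J(\tilde\pi)-J(\pi)=H\iint A^\pi(s,a)\,d\tilde\pi(a|s)\,d\rho_{\tilde\pi}(s).\tag{1}$$

Exchanging the two policies and using $Q^{\tilde\pi}\in[0,1]$ gives

$$|J(\tilde\pi)-J(\pi)|\le H\int \mathrm{TV}\big(\pi(\cdot|s),\tilde\pi(\cdot|s)\big)\,d\rho_\pi(s).\tag{2}$$

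**Optimal transport.** We use the costs of [1], rescaled to have maximum one.

**Assumption 1.** The action space $\mathcal A$ is a compact metric space. The cost $c:\mathcal A\times\mathcal A\to[0,1]$ is continuous, with $c(a,a)=0$ and $\max c=1$.

The discrepancy $C(\mu,\nu)$ is the minimum of $\mathbb E\,c(X,Y)$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. In the *quadratic case*, $\mathcal A\subset\mathbb R^d$ is convex with diameter one and $c(a,a')=\|a-a'\|^2$.

We also use the measurable maximum theorem [14, Theorem 18.19]: if $F(x,y)$ is Borel in $x$ and continuous in $y$, and $y$ ranges over a compact metric space, then a maximizer can be chosen as a Borel function of $x$.

## 4 The Speed Limit of Optimal Transport Trust Regions

This section defines the speed limit, computes it, and compares it with OT-TRPO. All proofs are in Appendix A.

### 4.1 Monotone sequences of trust region updates

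The cost of an update is

$$\bar C(\pi,\tilde\pi)=\int C\big(\pi(\cdot|s),\tilde\pi(\cdot|s)\big)\,d\rho_\pi(s).$$

OT-TRPO takes $\pi_{k+1}$ to be a solution of

$$\max_{\tilde\pi}\ \iint A^{\pi_k}(s,a)\,d\tilde\pi(a|s)\,d\rho_{\pi_k}(s)\quad\text{s.t.}\quad \bar C(\pi_k,\tilde\pi)\le\varepsilon.\tag{P}$$

A sequence of policies is *feasible* if $\bar C(\pi_k,\pi_{k+1})\le\varepsilon$ for all $k$. It is *monotone* if $J(\pi_k)$ is non-decreasing, and *safe* if $J(\pi_k)\ge J(\pi_0)$ for all $k$. Throughout, $\varepsilon,\Delta\in(0,1/2]$ and

$$\eta=\Delta/H.$$

**Definition 1 (Speed limit).** Fix $\mathcal A$, $c$, $\gamma$, $\varepsilon$, and $\Delta$. The speed limit $K^*$ is the least $K$ with the following property. In every MDP that has an optimal policy, every $\pi_0$ with $J^*-J(\pi_0)\ge\Delta$ is joined to an optimal policy by a feasible monotone sequence of at most $K$ updates.

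The definition restricts neither information nor computation. A lower bound on $K^*$ therefore applies to every algorithm with the two guarantees of OT-TRPO.

### 4.2 Bounds on the speed limit

The cost enters through the price of a move made in $n$ stages:

$$c_n(a,a')=\min_{x_0=a,\ x_1,\dots,x_{n-1},\ x_n=a'}\ \sum_{j=1}^n c(x_{j-1},x_j),\qquad D_n=\max_{a,a'}c_n(a,a').$$

Each $c_n$ is continuous, $c_{n+1}\le c_n$, and $D_1=1$.

**Theorem 1 (Every cost).** *Under Assumption 1, $K^*\le\lceil1/\varepsilon\rceil$. Moreover, for every $n\ge1$, with the convention $\varepsilon/0=\infty$,*

$$(1-\Delta)\Big(\frac{\varepsilon}{D_n}+\frac\eta n\Big)^{-1}\ \le\ K^*\ \le\ 6+(1+\eta)\Big(\frac{D_n}{\varepsilon}+\frac{2(n-1)}{\eta}\log\frac1\varepsilon\Big).$$

Optimizing over $n$ makes the two sides agree up to a logarithmic factor.

**Corollary 1 (Characterization).** *Let $N=\sup_{n\ge1}\min\{D_n/\varepsilon,\ n/\eta\}$. Then:*

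1. *$N/4\le K^*\le 6+\big(2+4\log(1/\varepsilon)\big)N$.*
2. *If $\varepsilon\ge\eta$, then $1/(4\varepsilon)\le K^*\le\lceil1/\varepsilon\rceil$ for every cost.*
3. *For fixed $\Delta$ and $H$, we have $K^*=o(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $D_n\to0$.*

For a distance, $D_n=1$ and $N=1/\varepsilon$. For $c=\|a-a'\|^q$ with $q>1$ on a convex set of diameter one, $D_n=n^{1-q}$. In that case, $N$ is within a factor two of $\min\{1/\varepsilon,\ \varepsilon^{-1/q}(H/\Delta)^{1-1/q}\}$. For $q=2$ we can be more precise.

**Theorem 2 (Sharp constant).** *In the quadratic case,*

$$\frac{2(1-\Delta)\big(1-2(\varepsilon/\eta)^{1/6}\big)}{\sqrt{\eta\varepsilon}}\ \le\ K^*\ \le\ \frac{2+3\eta}{\sqrt{\eta\varepsilon}}+2.$$

*In particular, $K^*=(2+o(1))\sqrt{H/(\Delta\varepsilon)}$ as $\Delta\to0$ and $\varepsilon H/\Delta\to0$, uniformly in $H$ and in the action space.*

Together with Theorem 1 and Corollary 1, this gives $K^*=\Theta\big(\min\{1/\varepsilon,\sqrt{H/(\Delta\varepsilon)}\}\big)$ in the quadratic case, with absolute constants, over the whole parameter range.

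**Remark 1.** The lower bounds hold for all feasible safe sequences. They are proved on two-state MDPs that satisfy Assumptions 1 and 2 of [1]. The upper bounds require no regularity of the MDP, but the sequences they use are built from an optimal policy and from occupancy measures of policies not yet deployed. Section 5 gives a method that needs neither.

### 4.3 The greedy update

Let $\varphi_k=(J(\pi_k)-J(\pi_0))/(J^*-J(\pi_0))$ be the fraction of the gap closed after $k$ updates.

**Proposition 1 (OT-TRPO is slow).** *Each statement below holds on a two-state MDP that does not depend on $\varepsilon$, from a policy with gap $\Delta$, and for any choice of solutions of (P).*

1. *For every cost and every $\theta\in(0,1)$, there is an instance on which OT-TRPO has $\varphi_k\le k\varepsilon/(\theta(1-\Delta))$.*
2. *In the quadratic case, there is an instance whose rewards and transition probabilities are polynomials of degree at most four in the action, on which OT-TRPO has $\varphi_k\le8k\varepsilon$. On this instance, every feasible safe sequence has $\varphi_k\le\frac92k^2\eta\varepsilon+12k\varepsilon$.*

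Thus OT-TRPO is suboptimal by an unbounded factor whenever $D_n\to0$. In the quadratic case, its dependence on $1/\varepsilon$ is at least the square of the optimal one.

## 5 Relay Trust Region Policy Optimization Algorithm

Given action distributions $\mu$ and $\nu$, draw $X\sim\mu$ and $Y\sim\nu$ independently. We use two kinds of relay $\kappa(\mu,\nu)$.

- The *segment relay*, for the quadratic case, is the law of a uniform point on the segment from $X$ to $Y$.
- The *$n$-stage relay*, for any cost and $n\ge2$, is the law of a uniformly chosen point among $X_1,\dots,X_{n-1}$. Here $X=X_0,\dots,X_n=Y$ is a measurably selected chain attaining $c_n(X,Y)$.

**Proposition 2 (Cost of a relayed update).** *Let $\tau\in(0,1]$ and $\sigma=[\nu,\kappa(\mu,\nu)]_\tau$. For $0\le w<w'\le1$, set $f=w'-w$ and*

$$C_1=C\big([\mu,\sigma]_w,[\mu,\sigma]_{w'}\big),\qquad C_2=C\big([\sigma,\nu]_w,[\sigma,\nu]_{w'}\big).$$

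*Both are at most $f$. Moreover:*

1. *For the segment relay, $C_1\le f^2/(\tau w')$ and $C_2\le\tau f^2/(2(1-w))$.*
2. *For the $n$-stage relay, $C_1\le fD_n$ if $(n-1)f\le\tau w'$, and $C_2\le\tau fD_n$ if $(n-1)f\le1-w$.*

The algorithm moves toward a greedy policy mixed with a relay, and it stops updating a state once that direction is no longer clearly profitable there. Like OT-TRPO, it uses only an advantage estimate $\hat A^\pi$ and the occupancy measure $\rho_\pi$ of the current policy $\pi$.

**Algorithm 1 (Relay-TRPO).** The input is a policy $\pi$ and an accuracy $\delta\in(0,1)$. For each epoch $i=0,\dots,\lceil\log_2(1/\delta)\rceil-1$, set $\tau=2^{-i}/(32H)$ and run the following phase $T=\lceil2H\rceil$ times.

1. Set $\mu=\pi$, $w=0$, and $B=\mathcal S$.
2. Let $\nu$ be a deterministic policy that is greedy for $\hat A^\mu$. Set $\sigma=[\nu,\kappa(\mu,\nu)]_\tau$.
3. Remove from $B$ every state $s$ with $\int\hat A^\pi(s,a)\,d(\sigma-\mu)(a|s)<3\tau$. Set $z=\rho_\pi(B)$.
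4. Choose a step $f\le\min\{1-w,\,1/(2H)\}$ by the rule below.
5. Increase $w$ by $f$, and update $\pi$ to $[\mu,\sigma]_w$ on $B$. If $w<1$, return to step 3.

**Algorithm 1, step 4 (segment relay).** Take the largest allowed $f$ with $zf^2\le\varepsilon\tau(w+f)$.

**Algorithm 1, step 4 ($n$-stage relay).** If $w=0$, take $f=\min\{\varepsilon,1/(2H)\}$. Otherwise, take the largest allowed $f$ with $(n-1)f\le\tau(w+f)$ and $zfD_n\le\varepsilon$.

**Theorem 3 (On-policy guarantee).** *Suppose that each estimate $\hat A^\pi$ is Borel, is continuous in the action, and satisfies $\|\hat A^\pi-A^\pi\|_\infty\le\delta/(32H)$. Then, in every MDP and from every initial policy, Algorithm 1 produces a feasible sequence along which $V^\pi(s)$ is non-decreasing for every $s$. Its last policy has $J(\pi)\ge J^*-\delta$. In the quadratic case with the segment relay, the number of updates is*

$$O\Big(H\sqrt{\frac{\log(2H)}{\delta\varepsilon}}+H^2\log\frac2\delta\Big).$$

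*For any cost with the $n$-stage relay, it is*

$$O\Big(\Big(\frac{D_n}\varepsilon+H^2\Big)\log\frac2\delta+\frac{nH^2}{\delta}\log\frac{2H}\varepsilon\Big).$$

*The implied constants are absolute.*

For comparison, let $\delta\le1/4$ and $\varepsilon\le\delta/H$. Proposition 1 with $\Delta=2\delta$ shows that every feasible safe method needs $\Omega(\sqrt{H/(\delta\varepsilon)})$ updates in the quadratic case. In this regime, Algorithm 1 has the optimal dependence on $\varepsilon$ and $\delta$. Its leading term exceeds the lower bound by a factor $O(\sqrt{H\log(2H)})$, and we do not close this gap.

## 6 Examples and Insights

All our lower bounds come from one family of MDPs.

**Example 1 (Dangerous intermediate actions).** Let $g,v:\mathcal A\to[0,1]$ be continuous, and let $a_0,a_1$ be actions with $v(a_0)=v(a_1)=g(a_0)=0$ and $g(a_1)=1$. The process starts in a state $s_{\rm on}$. There, action $a$ earns

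$$(1-\Delta)(1-v(a))+\Delta\,g(a).$$

With probability $v(a)$, the process then moves to an absorbing state $s_{\rm off}$ with zero reward. Otherwise it stays at $s_{\rm on}$. The policy $\pi_0$ plays $a_0$ and has return $1-\Delta$. Playing $a_1$ is optimal and has return $1$.

For the quadratic case with small $\Delta$ and $\varepsilon\ll\Delta/H$, the worst-case counts are as follows.

| Feasible updates allowed | Updates needed to reach an optimal policy |
|---|---|
| All | at most $\lceil\varepsilon^{-1/2}\rceil$ |
| Monotone, or only safe | $(2+o(1))\sqrt{H/(\Delta\varepsilon)}$ |
| Solutions of (P) | $\Omega(1/\varepsilon)$ |
| Safe, and given by a single transport map | no finite number |

We draw three further conclusions, which are verified in Appendix A.6 along with the first and last rows.

First, the mass splitting emphasized in [1] is needed for safe progress, but it does not suffice for speed. A solution of (P) never moves mass to a worse action, so it cannot build a relay in these examples.

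Second, the lower bound survives small losses. Suppose that the return may fall to $J(\pi_0)-\xi$, where $\Delta+\xi\le1/2$. On the polynomial instance of Proposition 1, every such feasible sequence has

$$\varphi_k\le k\Big(5\sqrt{\varepsilon(\Delta+\xi)/H}+6\varepsilon\Big).\tag{3}$$

Third, the logarithm in Corollary 1 cannot be removed for general costs. There is a cost on three actions with $N\le1/\eta$ and $K^*\ge\log(\eta/\varepsilon)/(2\eta)$.

## 7 Conclusion and Future Work

The two guarantees of OT-TRPO impose a speed limit, which the sequence $D_n$ determines up to a logarithmic factor. When $\varepsilon\ge\Delta/H$, no normalized cost and no algorithm improves on order $1/\varepsilon$ in the worst case. For smaller radii and the squared Euclidean cost, the limit has order $\sqrt{H/(\Delta\varepsilon)}$. Relays attain it, and the greedy update does not.

Two questions remain. One is whether a method that evaluates only its deployed policies can match the limit in $H$ as well. The other is whether relays help with parametrized policies and sampled occupancy measures, which we have neither analyzed nor tested.

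## A Proofs

### A.1 Proof of Proposition 2

Since $c\le1$ and $c(a,a)=0$, we have $C\le\mathrm{TV}$. This gives $C_1,C_2\le f$. Below, $Z$ is uniform on $(0,1)$ and independent of $(X,Y)$.

*Segment relay.* Set $x_w=\min\{1,(1-Z/w)_+/\tau\}$, with $x_0=0$. This variable is $0$ with probability $1-w$, uniform with probability $\tau w$, and $1$ otherwise. Hence $X+x_w(Y-X)$ has law $[\mu,\sigma]_w$. We have

$$0\le x_{w'}-x_w\le\frac{1-w/w'}{\tau}=\frac f{\tau w'},\qquad \mathbb E[x_{w'}-x_w]=(1-\tau/2)f\le f.$$

As $\|Y-X\|\le1$, it follows that $C_1\le\mathbb E(x_{w'}-x_w)^2\le f^2/(\tau w')$.

Next, set $y_w=\min\{1,Z/(\tau(1-w))\}$, with $y_1=1$. Then $X+y_w(Y-X)$ has law $[\sigma,\nu]_w$. Since $y_w\ge\frac{1-w'}{1-w}y_{w'}$, we have $0\le y_{w'}-y_w\le f/(1-w)$. Also, $\mathbb E[y_{w'}-y_w]=\tau f/2$. The product of these two quantities bounds $C_2$.

*$n$-stage relay.* Both families are laws of $X_{I_w}$, where $I_w=\#\{1\le j\le n:Z<F_j(w)\}$. With $t_j=1-\tau(j-1)/(n-1)$, we take $F_j(w)=wt_j$ for $[\mu,\sigma]_w$, and $F_j(w)=w+(1-w)t_j$ for $[\sigma,\nu]_w$.

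Suppose that $F_{j+1}(w')\le F_j(w)$ for $1\le j<n$. Then $I_{w'}-I_w\in\{0,1\}$, so the coupling $(X_{I_w},X_{I_{w'}})$ costs

$$\sum_{j=1}^n\big(F_j(w')-F_j(w)\big)\,\mathbb E\,c(X_{j-1},X_j)\le D_n\max_j\big(F_j(w')-F_j(w)\big).$$

For the first family, the maximum is $f$. The condition holds because $w't_{j+1}=w't_j-\tau w'/(n-1)\le w't_j-f\le wt_j$. For the second family, the maximum is $\tau f$. The condition reads $(1-w')j\ge(1-w)(j-1)$, that is, $jf\le1-w$, which holds by hypothesis. ∎

### A.2 Proof of the upper bounds in Theorems 1 and 2

We first quantify the interpolation of [8]. Given policies $\pi$ and $\tilde\pi$, let $p_0,p_1\ge0$ be Borel densities of $\rho_\pi,\rho_{\tilde\pi}$ with respect to $\omega=\rho_\pi+\rho_{\tilde\pi}$, chosen so that $p_0+p_1=1$ everywhere. Define

$$p_\alpha=(1-\alpha)p_0+\alpha p_1,\qquad w_\alpha=\frac{\alpha p_1}{p_\alpha},\qquad \pi^\alpha=[\pi,\tilde\pi]_{w_\alpha},$$

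where $w_\alpha$ is extended from $\alpha\in(0,1)$ to $[0,1]$ by pointwise limits. Where $p_0p_1=0$, the weight $w_\alpha$ does not depend on $\alpha$, so these states incur no transport cost. We set the ratios below to zero there.

**Lemma 1.** *The state-action occupancy measure of $\pi^\alpha$ is the mixture, with weights $1-\alpha$ and $\alpha$, of those of $\pi$ and $\tilde\pi$. In particular, $J(\pi^\alpha)=(1-\alpha)J(\pi)+\alpha J(\tilde\pi)$. For $0\le\alpha<\beta\le1$, let $f=w_\beta-w_\alpha$ and $h=\frac{\beta-\alpha}{\beta(1-\alpha)}$. Then:*

1. *$f\ge0$ and $\int f\,d\rho_{\pi^\alpha}\le\beta-\alpha$.*
2. *$f\le h\,w_\beta$ and $f\le h(1-w_\alpha)$.*
3. *The function $G(\alpha)=\int w_\alpha\,d\rho_\pi$ is continuous and non-decreasing, $0\le G(\alpha)\le\alpha$, and*
$$\int\frac{f^2}{w_\beta}\,d\rho_{\pi^\alpha}=\frac{\beta-\alpha}\beta\big(G(\beta)-G(\alpha)\big).$$

*Proof.* We have $p_\alpha\pi^\alpha=(1-\alpha)p_0\pi+\alpha p_1\tilde\pi$. Hence $p_\alpha\omega$ solves the flow equation $\lambda=(1-\gamma)\rho+\gamma\lambda P^{\pi^\alpha}$, where $P^{\pi^\alpha}$ is the state transition kernel under $\pi^\alpha$. The right-hand side is a contraction in total variation, so $\rho_{\pi^\alpha}=p_\alpha\omega$. This proves the first claim.

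Where $p_0p_1>0$, direct computation gives

$$f=\frac{(\beta-\alpha)p_0p_1}{p_\alpha p_\beta},\qquad \frac f{w_\beta}=\frac{(\beta-\alpha)p_0}{\beta\,p_\alpha},\qquad \frac f{1-w_\alpha}=\frac{(\beta-\alpha)p_1}{(1-\alpha)p_\beta}.\tag{4}$$

Moreover, $p_\beta\,p_{1-\beta}=p_0p_1+\beta(1-\beta)(p_0-p_1)^2$. Therefore

$$\int \frac{p_0p_1}{p_\beta}\,d\omega\le\int p_{1-\beta}\,d\omega=1\qquad\text{for every }\beta\in[0,1].$$

This gives item 1 and $G(\alpha)\le\alpha$. Item 2 follows from (4), since $p_\alpha\ge(1-\alpha)p_0$ and $p_\beta\ge\beta p_1$. For the identity in item 3, multiply the middle equation in (4) by $fp_\alpha$ and integrate against $\omega$. Finally, $G$ is non-decreasing because $f\ge0$, and continuous by dominated convergence. ∎

The return of a policy, and the cost of an update that starts from it, depend only on its state-action occupancy measure. We may therefore start a path from $\pi$ in place of $\pi^0$, and start a subsequent path from $\pi^1$ in place of $\tilde\pi$.

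Let $\pi^*$ be optimal and let $J^*-J(\pi_0)\ge\Delta$. By item 1 and $C\le\mathrm{TV}$, every interpolation satisfies

$$\bar C(\pi^\alpha,\pi^\beta)\le\beta-\alpha.\tag{5}$$

Interpolating directly from $\pi_0$ to $\pi^*$ thus gives $K^*\le\lceil1/\varepsilon\rceil$. This also covers $n=1$ in Theorem 1.

For the other bounds, set $\sigma=[\pi^*,\kappa(\pi_0,\pi^*)]_\eta$. By (2),

$$J(\pi_0)\le J^*-H\eta\le J(\sigma)\le J^*.$$

We interpolate from $\pi_0$ to $\sigma$ (the first leg), and then from $\sigma$ to $\pi^*$ (the second leg). By Lemma 1, the return is non-decreasing on both legs. It remains to cut them into feasible updates, using Proposition 2 with $\tau=\eta$.

*Upper bound in Theorem 2.* Use the segment relay. On the first leg, Proposition 2 and item 3 give

$$\eta\,\bar C(\pi^\alpha,\pi^\beta)\le\frac{\beta-\alpha}{\sqrt\beta}\cdot\frac{G(\beta)-G(\alpha)}{\sqrt\beta}\le4\big(\sqrt\beta-\sqrt\alpha\big)\big(\sqrt{G(\beta)}-\sqrt{G(\alpha)}\big).$$

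The last step uses that $\alpha$, $G(\alpha)$, and $G(\beta)$ are all at most $\beta$. Since $4xy\le(x+y)^2$, the right-hand side is at most $(\Psi(\beta)-\Psi(\alpha))^2$, where $\Psi(\alpha)=\sqrt\alpha+\sqrt{G(\alpha)}$. The function $\Psi$ is continuous and increasing, with values in $[0,2]$. Increments of $\Psi$ of at most $\sqrt{\eta\varepsilon}$ are feasible, so $\lceil2/\sqrt{\eta\varepsilon}\rceil$ updates suffice.

On the second leg, Proposition 2 and items 1 and 2 give

$$\bar C(\pi^\alpha,\pi^\beta)\le\frac\eta2\,\frac{(\beta-\alpha)^2}{\beta(1-\alpha)}\le\frac\eta2\Big(\int_\alpha^\beta\frac{dt}{\sqrt{t(1-t)}}\Big)^2.$$

The integral over $[0,1]$ is $3.14\ldots<3\sqrt2$, so $\lceil3\sqrt{\eta/\varepsilon}\rceil$ updates suffice. Adding the two counts proves the bound.

*Upper bound in Theorem 1.* Let $n\ge2$ and use the $n$-stage relay. On each leg, the updates from $\alpha=0$ to $\varepsilon$ and from $\alpha=1-\varepsilon$ to $1$ are feasible by (5). On $[\varepsilon,1-\varepsilon]$, consider

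$$\Psi(\alpha)=\frac{D_n}\varepsilon\,\alpha+\frac{n-1}\eta\log\frac\alpha{1-\alpha}.$$

Its total increase is at most $R=D_n/\varepsilon+2(n-1)\eta^{-1}\log(1/\varepsilon)$. Note that

$$h=1-\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\le\log\frac\beta{1-\beta}-\log\frac\alpha{1-\alpha}.$$

On the first leg, take increments of $\Psi$ of at most $1$. Then $(n-1)h\le\eta$ and $D_n(\beta-\alpha)\le\varepsilon$. On the second leg, take increments of at most $1/\eta$. Then $(n-1)h\le1$ and $\eta D_n(\beta-\alpha)\le\varepsilon$. In both cases, item 2 verifies the hypothesis of Proposition 2, and item 1 then gives feasibility. The total number of updates is at most $4+(R+1)+(\eta R+1)$. ∎

### A.3 Proof of the lower bounds and of Corollary 1

Consider a sequence of policies in Example 1. Write $\mu_k=\pi_k(\cdot|s_{\rm on})$ and

$$M_k=\int g\,d\mu_k,\qquad m_k=\int v\,d\mu_k,\qquad \ell_k=C(\mu_k,\mu_{k+1}).$$

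**Lemma 2.** *We have $M_0=0$ and $\varphi_k\le M_k$. If the sequence is feasible and safe, then*

$$m_k\le\frac{\eta M_k}{1-\Delta},\qquad \ell_k\le\frac\varepsilon{1-\Delta}.$$

*Proof.* Summing a geometric series gives $\rho_{\pi_k}(s_{\rm on})=1/(1+\gamma Hm_k)$. Also,

$$J(\pi_k)=\rho_{\pi_k}(s_{\rm on})\big((1-\Delta)(1-m_k)+\Delta M_k\big).$$

Since $1+\gamma H=H$, we obtain

$$J(\pi_k)-(1-\Delta)=\rho_{\pi_k}(s_{\rm on})\big(\Delta M_k-(1-\Delta)Hm_k\big).\tag{6}$$

This yields $\varphi_k\le M_k$ and, for a safe sequence, the bound on $m_k$. Safety also gives $\rho_{\pi_k}(s_{\rm on})\ge J(\pi_k)\ge1-\Delta$. Feasibility then bounds $\ell_k$. ∎

In particular, $M_K=1$ whenever $\pi_K$ is optimal.

*Lower bound in Theorem 1.* We may assume $D_n>0$. Choose $a_0,a_1$ with $c_n(a_0,a_1)=D_n$, and fix $\theta\in(0,1)$. By continuity, there are disjoint open balls $U_0,U_1$ of some radius $\varrho$ around $a_0,a_1$ such that $c_n\ge\theta D_n$ on $U_0\times U_1$. Set

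$$u_i(a)=\big(1-\mathrm{dist}(a,a_i)/\varrho\big)_+,\qquad g=u_1,\qquad v=1-u_0-u_1.\tag{7}$$

Take a feasible safe sequence. Use optimal couplings of consecutive $\mu_k$ as the transitions of a Markov chain $W_0,\dots,W_K$. Then $W_0=a_0$, $W_k\sim\mu_k$, and $\mathbb E\,c(W_k,W_{k+1})=\ell_k$.

Suppose that $W_K\in U_1$. Let $j$ be the first time in $U_1$, and let $i$ be the last time in $U_0$ before $j$. If $j-i\le n$, the moves between these times cost at least $c_n(W_i,W_j)\ge\theta D_n$. Otherwise, the chain spends at least $n$ time steps outside $U_0\cup U_1$, where $v=1$. Hence

$$g(W_K)\le\mathbf 1\{W_K\in U_1\}\le\sum_{k<K}\Big(\frac{c(W_k,W_{k+1})}{\theta D_n}+\frac{v(W_k)}n\Big).$$

Taking expectations and using Lemma 2 with $M_k\le1$, we get

$$M_K\le\frac K{1-\Delta}\Big(\frac\varepsilon{\theta D_n}+\frac\eta n\Big).$$

An optimal $\pi_K$ has $M_K=1$. Letting $\theta\to1$ proves the bound on $K^*$.

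*Lower bound in Theorem 2.* Choose $a_0,a_1$ at distance one, and let $x(a)=\langle a-a_0,a_1-a_0\rangle$. The function $x$ is $1$-Lipschitz and at most $1$. Expanding $\|a-a_1\|^2\le1$ gives $2x(a)\ge\|a-a_0\|^2$, so $x(a)>0$ for $a\ne a_0$.

Let $\psi:[0,1]\to[0,1]$ be nonzero and $\Lambda$-Lipschitz, with $\psi(0)=\psi(1)=0$. With $L=1/\int_0^1\psi$, set

$$g(a)=L\int_0^{x(a)}\psi(t)\,dt,\qquad v(a)=\psi(x(a))^2.\tag{8}$$

Taylor's inequality gives

$$g(a')-g(a)\le L\sqrt{v(a)}\,\|a'-a\|+\frac{L\Lambda}2\|a'-a\|^2.$$

Integrate this against an optimal coupling of $\mu_k$ and $\mu_{k+1}$, and apply the Cauchy–Schwarz inequality:

$$M_{k+1}-M_k\le L\sqrt{m_k\ell_k}+\frac{L\Lambda}2\,\ell_k.\tag{9}$$

For a feasible safe sequence, Lemma 2 turns this into $M_{k+1}\le M_k+b_1\sqrt{M_k}+b_2$, where

$$b_1=\frac{L\sqrt{\eta\varepsilon}}{1-\Delta},\qquad b_2=\frac{L\Lambda\varepsilon}{2(1-\Delta)}.$$

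The numbers $y_k=b_1k/2+\sqrt{b_2k}$ satisfy

$$y_{k+1}^2-y_k^2=(y_{k+1}+y_k)\Big(\frac{b_1}2+\sqrt{b_2}\big(\sqrt{k+1}-\sqrt k\big)\Big)\ge b_1y_k+b_2.$$

By induction from $M_0=0$,

$$\sqrt{M_k}\le b_1k/2+\sqrt{b_2k}.\tag{10}$$

Let $\theta=(\varepsilon/\eta)^{1/6}$. We may assume $\theta<1/2$, since otherwise the claim is trivial. Take $\psi(t)=\min\{1,t/\theta,(1-t)/\theta\}$, so that $L=1/(1-\theta)$ and $\Lambda=1/\theta$.

Suppose that $\pi_K$ is optimal, and put $u=K\sqrt{\eta\varepsilon}/(2(1-\Delta))$. Then $b_1K/2=Lu$ and $b_2K=Lu\theta^2$. Thus (10) reads $1\le Lu+\theta\sqrt{Lu}$. If $u\le1$, dividing by $L\ge1$ gives $1-\theta\le u+\theta$. Hence $u\ge1-2\theta$ in all cases, which is the claim. ∎

*Proof of Corollary 1.* The lower bound in Theorem 1 is at least $\frac14\min\{D_n/\varepsilon,n/\eta\}$. For the upper bound, take the least $n$ with $n/\eta\ge D_n/\varepsilon$. Then $D_n/\varepsilon\le N$ and $(n-1)/\eta\le N$, which proves item 1. Item 2 follows from the lower bound with $n=1$ and from $K^*\le\lceil1/\varepsilon\rceil$. For item 3, the upper bound gives $\limsup_{\varepsilon\to0}\varepsilon K^*\le2D_n$ for every $n$. Letting $n\to\infty$ in the lower bound gives $\varepsilon K^*\ge\frac12\lim_nD_n$. ∎

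### A.4 Proof of Proposition 1

Run OT-TRPO in Example 1. The advantage vanishes at $s_{\rm off}$, and $\pi_k$ is feasible in (P) with objective zero. Hence $\int A^{\pi_k}(s_{\rm on},\cdot)\,d\mu_{k+1}\ge0$, and the sequence is monotone by (1).

Write $Q=Q^{\pi_k}(s_{\rm on},\cdot)$. Since $J(\pi_k)\ge1-\Delta$,

$$Q(a)-Q(a_0)=\eta g(a)-v(a)\big((1-\gamma)(1-\Delta)+\gamma J(\pi_k)\big)\le\tfrac12\big(g(a)-v(a)\big).$$

An optimal coupling of $\mu_k$ and $\mu_{k+1}$ gives no mass to pairs $(a,a')$ with $Q(a')<Q(a)$. Otherwise, leaving that mass in place would increase the objective of (P) without increasing the cost. Thus mass that leaves $a_0$ pays, per unit, at least

$$\chi=\inf\{c(a_0,a):a\ne a_0,\ g(a)\ge v(a)\}.$$

Since $g(a_0)=0$, Lemma 2 gives

$$\varphi_k\le M_k\le1-\mu_k(\{a_0\})\le\frac{k\varepsilon}{(1-\Delta)\chi}.$$

For item 1, use (7) with $n=1$. Outside $U_1$, the inequality $g\ge v$ forces $v=0$, and hence $a=a_0$. Therefore $\chi\ge\theta$.

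For item 2, use (8) with $\psi(t)=4t(1-t)$. Then $L=3/2$, $\Lambda=4$, $g=3x^2-2x^3$, and $v=16x^2(1-x)^2$. If $a\ne a_0$ and $g(a)\ge v(a)$, then $3\ge16(1-x)^2$, so $x>1/2$. Therefore $\chi\ge1/4$ and $\varphi_k\le8k\varepsilon$.

On the same instance, $b_1\le3\sqrt{\eta\varepsilon}$ and $b_2\le6\varepsilon$. For any feasible safe sequence, (10) gives

$$\varphi_k\le b_1^2k^2/2+2b_2k\le\tfrac92k^2\eta\varepsilon+12k\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 3

In every epoch, $2^{-i}>\delta$, so the estimation error is at most $\tau$.

*One update.* Let $\pi^+$ be the updated policy, and write $w$ and $w'=w+f$ for the weights before and after the update. The set $B$ only shrinks during a phase. Hence the update changes $[\mu,\sigma]_w$ to $[\mu,\sigma]_{w'}$ on $B$ and changes nothing elsewhere. Proposition 2 and the rule in step 4 give $\bar C(\pi,\pi^+)\le\varepsilon$.

On $B$, step 3 ensures that $\int A^\pi\,d(\sigma-\mu)\ge3\tau-2\tau=\tau$. Therefore

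$$\int A^\pi(s,a)\,d\pi^+(a|s)\ge f\tau\mathbf 1_B(s)\qquad\text{for all }s.$$

Applying (1) from each initial state gives $V^{\pi^+}\ge V^\pi$, and so $Q^{\pi^+}\ge Q^\pi$. Applying (2) with the reward $\mathbf 1_B$ gives $|\rho_{\pi^+}(B)-z|\le Hfz\le z/2$. Using (1) once more,

$$J(\pi^+)-J(\pi)\ge H\tau fz/2.\tag{11}$$

Under either rule, all steps of a phase except the last are bounded below by a positive constant, so each phase ends.

*One phase.* Let $\pi'$ be the policy at the end of a phase that started from $\mu$. If $s$ is never removed from $B$, then $V^{\pi'}(s)=\int Q^{\pi'}d\sigma\ge\int Q^\mu d\sigma$. If $s$ is removed while the policy is $\pi$ and the weight is $w$, then $\int Q^\pi d(\sigma-\mu)<5\tau$ at $s$. In that case,

$$V^{\pi'}(s)\ge V^\pi(s)=\int Q^\pi d\sigma-(1-w)\int Q^\pi d(\sigma-\mu)\ge\int Q^\mu d\sigma-5\tau.$$

The relay has weight $\tau$ and $\nu$ is greedy up to error $2\tau$, so $\int Q^\mu d\sigma\ge\sup_aQ^\mu(s,a)-3\tau$. Hence $V^{\pi'}(s)\ge\sup_aQ^\mu(s,a)-8\tau$ for every $s$.

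Let $E(\pi)=\sup_{\tilde\pi,s}\big(V^{\tilde\pi}(s)-V^\pi(s)\big)$. For every policy $\tilde\pi$,

$$V^{\tilde\pi}(s)\le\sup_aQ^{\tilde\pi}(s,a)\le\sup_aQ^\mu(s,a)+\gamma E(\mu).$$

It follows that $E(\pi')\le\gamma E(\mu)+8\tau$.

*One epoch.* Suppose that $E\le2^{-i}$ at the start of epoch $i$, which is true for $i=0$. After $T\ge2H$ phases,

$$E\le e^{-2}\,2^{-i}+8H\tau\le2^{-i-1}.$$

By induction, the last policy has $E\le\delta$, and so $J\ge J^*-\delta$. The return increases by at most $2^{-i}=32H\tau$ during epoch $i$. Summing (11) over the updates of that epoch gives

$$\sum fz\le64.\tag{12}$$

*Counting updates.* In each phase, at most $2H+1$ updates have $f=\min\{1-w,1/(2H)\}$. These contribute $O(H^2)$ per epoch. We count the remaining updates for each relay.

With the segment relay, each remaining update satisfies $zf^2=\varepsilon\tau w'$. There are two cases.

- If $w'\le1/H$, then $\sqrt{\varepsilon\tau}\le f/\sqrt{w'}\le2(\sqrt{w'}-\sqrt w)$. There are thus at most $2/\sqrt{H\varepsilon\tau}$ such updates per phase.
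- If $w'>1/H$, then $w>1/(2H)$. Since $f/w'\le\log(w'/w)$, the sum of $f/w'$ over such updates is at most $\log(2H)$ per phase. By the Cauchy–Schwarz inequality and (12), their number in one epoch is
$$\frac1{\sqrt{\varepsilon\tau}}\sum\sqrt{fz}\,\sqrt{f/w'}\le\sqrt{\frac{64\,T\log(2H)}{\varepsilon\tau}}.$$

Since $T\le3H$ and $1/\tau=32H\,2^i$, the two cases contribute $O\big(H\sqrt{2^i\log(2H)/\varepsilon}\big)$ updates in epoch $i$. Summing over the epochs, all of which have $2^i<1/\delta$, gives the first bound.

With the $n$-stage relay, set aside the first update of each phase, after which $w\ge\varepsilon/(2H)$. Each remaining update satisfies $fzD_n=\varepsilon$ or $f/w'=\tau/(n-1)$. By (12), there are at most $64D_n/\varepsilon$ of the first kind per epoch. Since $f/w'\le\log(w'/w)$, there are at most $(n-1)\tau^{-1}\log(2H/\varepsilon)$ of the second kind per phase. Summing over phases and epochs gives the second bound. ∎

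### A.6 Proofs of the claims in Section 6

*First row of the table.* At each state, draw $X\sim\pi_0(\cdot|s)$ and $Y\sim\pi^*(\cdot|s)$ independently, and let $\pi_k(\cdot|s)$ be the law of $X+\frac kK(Y-X)$. Each update costs at most $1/K^2$, so $K=\lceil\varepsilon^{-1/2}\rceil$ suffices.

*Last row of the table.* A single transport map keeps a deterministic policy deterministic. On the polynomial instance, (6) shows that a deterministic policy with return at least $1-\Delta$ plays an action with $g\ge v$ at $s_{\rm on}$. Since $\chi\ge1/4$, a safe sequence of such policies never leaves $a_0$ when $\varepsilon<1/4$.

*Inequality (3).* We have $\rho_{\pi_k}(s_{\rm on})\ge J(\pi_k)\ge1/2$, so $\ell_k\le2\varepsilon$. By (6), $(1-\Delta)Hm_k\le\Delta+2\xi$, so $m_k\le4(\Delta+\xi)/H$. Insert these bounds into (9), with $L=3/2$ and $\Lambda=4$, and sum over the updates.

*The logarithm.* Let $\mathcal A=\{0,1,2\}$, with $c(0,2)=c(2,0)=1$ and all other costs zero. Then $D_n=0$ for $n\ge2$, so $N\le1/\eta$. In Example 1, take $a_0=0$, $a_1=2$, $g=\mathbf 1_{\{2\}}$, and $v=\mathbf 1_{\{1\}}$. Since $g(a')-g(a)\le v(a)+c(a,a')$, Lemma 2 gives $M_{k+1}\le M_k+2(\eta M_k+\varepsilon)$. Hence $M_k+\varepsilon/\eta\le(\varepsilon/\eta)e^{2\eta k}$, and $M_K=1$ requires $K\ge\log(\eta/\varepsilon)/(2\eta)$. ∎
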